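\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\title{A short proof of the tensor-train rank formula for LCM tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hakula, Ilmonen, and Kaarnioja determined the maximal tensor-train rank of the order $d$ tensor with elements ${\rm lcm}(i_1,\ldots,i_d)$, $1\leq i_j\leq n$. It is the number of distinct products of $\lfloor d/2\rfloor$ pairwise coprime positive integers not exceeding $n$. Their proof rests on Smith's evaluation of the determinant of an LCM matrix on a factor closed set. We give a short, self-contained proof, valid for all $n\geq1$ and $d\geq 2$, in which that evaluation is replaced by one subtraction of rows. The subtraction splits such an LCM matrix into two smaller ones of the same kind. No M\"obius inversion, divisor sum, or matrix factorization is needed.
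\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{TENSOR-TRAIN RANK OF LCM TENSORS}{TENSOR-TRAIN RANK OF LCM TENSORS}

\section{Introduction}
\label{intro}
This note concerns a question of multilinear algebra whose answer is number-theoretic.

Storing an $n$-dimensional tensor of order $d$ entry by entry takes $n^d$ numbers. The tensor-train (TT) decomposition of Oseledets~\cite{Osel11} can reduce this cost greatly, and the size of the decomposition is governed by the ranks of $d-1$ matrices obtained by unfolding the tensor. It is therefore useful to know these ranks in advance.

Hakula, Ilmonen, and Kaarnioja~\cite[Theorem~4.4]{HIK} found the largest of these ranks for the LCM tensor on $\{1,\ldots,n\}$. The upper bound comes from counting distinct rows. The difficulty lies in the lower bound, for which they cite Smith's theorem~\cite{Smith} that an LCM matrix on a factor closed set is invertible. The usual proof of that theorem passes to the reciprocal GCD matrix, factorizes it by M\"obius inversion, and evaluates the resulting divisor sums as products over primes to see that they do not vanish.

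In this work, we prove the rank formula without any of these steps. Let $q$ be the largest prime power in a factor closed set other than $\{1\}$, and let $p$ be its prime. Subtracting $p$ times row $a/p$ from row $a$, for the multiples $a$ of $q$, makes the LCM matrix block triangular. Up to a nonzero scalar, the two diagonal blocks are again LCM matrices on factor closed sets, and induction finishes the argument. The whole proof uses only unique factorization and elementary linear algebra. The results themselves are those of~\cite{HIK} and~\cite{Smith}; our contribution is the simplification.

\subsection{Outline of the paper}
Section~\ref{notations} fixes the notation. Section~\ref{lcmtensors} reviews earlier work, and Subsection~\ref{proofsection} contains the theorem and its complete proof. We close with some brief conclusions.

\section{Notations and preliminaries}
\label{notations}
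\subsection{Unfolding matrices and the TT rank}
Let $A$ be a real tensor with elements $A_{i_1,\ldots,i_d}$, $1\leq i_j\leq n$. For $1\leq k\leq d-1$, its unfolding matrix $A_{[k]}$ is the $n^k\times n^{d-k}$ matrix that has $A_{i_1,\ldots,i_d}$ in the row labeled $i_1,\ldots,i_k$ and the column labeled $i_{k+1},\ldots,i_d$. As in~\cite{HIK}, the \emph{maximal TT rank} of $A$ is defined as
\[
{\rm rank}_{\rm TT}A=\max_{1\leq k\leq d-1}{\rm rank}\,A_{[k]}.
\]

\subsection{Factor closed sets}
We write $(a,b)$ for the greatest common divisor and $[a_1,\ldots,a_k]$ for the least common multiple of positive integers. A set $D\subset\mathbb{Z}_+$ is \emph{factor closed} if it contains all positive divisors of its elements. For fixed $n$ and $k\geq1$, let
\[
P_k=\{i_1\cdots i_k\mid 1\leq i_j\leq n\text{ and }(i_j,i_s)=1\text{ for all }j\neq s\}.
\]
Then $P_1=\{1,\ldots,n\}$, and $P_k\subseteq P_{k+1}$ because a factor $1$ may be appended.

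\section{LCM matrices and tensors}
\label{lcmtensors}
The \emph{LCM matrix} on a finite set $D\subset\mathbb{Z}_+$ is
\[
L(D)=\big([a,b]\big)_{a,b\in D},
\]
with rows and columns listed in the same order. The order $d$ \emph{LCM tensor} on $S=\{1,\ldots,n\}$, denoted by $[S_d]$, has the elements $[i_1,\ldots,i_d]$.

Smith~\cite{Smith} evaluated $\det L(D)$ for factor closed $D$ in 1876. His method is elimination by alternating sums taken over all sets of prime divisors of an index. Beslin~\cite{Beslin} and Bourque and Ligh~\cite{BL} studied the structure of $L(D)$ through factorizations; see~\cite[Section~4]{MHM} for a recent account of this approach. Haukkanen, Wang, and Sillanp\"a\"a~\cite{HWS} obtained Smith's formula from a determinant identity on meet semilattices, and Altinisik, Sagan, and Tuglu~\cite{AST} proved an extension of that identity by nonintersecting paths. For tensors, Kaarnioja~\cite{Kaarnioja} constructed explicit TT decompositions of general join tensors. Under a nonvanishing condition on M\"obius coefficients, he also gave a lower bound for their TT rank and showed that it is exact when $n\leq\lfloor d/2\rfloor$.

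The reduction to an LCM matrix and the distribution of prime powers in Lemma~\ref{sets} below follow~\cite{HIK}. We apply the distribution to an arbitrary divisor of the LCM, so that it also proves the factor closedness used there without proof. The new step is the proof of Lemma~\ref{split}. Its subtraction is the part of a Smith-type alternating sum that belongs to a single prime, and its two smaller sets are analogues of the deletion and the link of a vertex in a simplicial complex. We do not know of an earlier use of this recursion for LCM matrices.

\subsection{TT rank of LCM tensors}
\label{proofsection}
\begin{theorem}[cf.~\cite{HIK}]\label{main}
Let $n\geq1$, $d\geq2$, and $A=[S_d]$ with $S=\{1,\ldots,n\}$. Then ${\rm rank}\,A_{[k]}=\#P_{\min\{k,d-k\}}$ for $1\leq k\leq d-1$. In particular,
\[
{\rm rank}_{\rm TT}A=\#P_{\lfloor d/2\rfloor},
\]
which equals $n$ for $d=2$ and $d=3$.
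\end{theorem}

Two lemmas precede the proof. The first identifies the distinct rows and columns of the unfolding matrices, and the second gives their independence.

\begin{lemma}\label{sets}
For $k\geq1$, the set $P_k$ is factor closed and equals $\{[i_1,\ldots,i_k]\mid 1\leq i_j\leq n\}$.
\end{lemma}
\begin{proof}
Let $t$ divide $[i_1,\ldots,i_k]$, where $1\leq i_j\leq n$, and write $t$ as a product of powers of distinct primes. Each of these powers divides some $i_j$; assign it to one such $j$. Let $t_j$ be the product of the powers assigned to $j$. The $t_j$ are pairwise coprime, $t_j\mid i_j$, and $t=t_1\cdots t_k$, so $t\in P_k$. Thus $P_k$ contains every such LCM together with its divisors. Conversely, every element of $P_k$ is such an LCM, namely that of its $k$ coprime factors.\quad
\end{proof}

\begin{lemma}[cf.~\cite{Smith}]\label{split}
If $D\subset\mathbb{Z}_+$ is finite, nonempty, and factor closed, then $L(D)$ is invertible.
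\end{lemma}
\begin{proof}
We use induction on $\#D$, the case $D=\{1\}$ being clear. Otherwise, let $q=p^e>1$ be the largest prime power in $D$. Since $D$ is factor closed, $pq$ divides none of its elements. For $a,b\in D$ with $q\mid a$, comparing the exponents of $p$ therefore gives
\[
[a,b]=p\,[a/p,b]\quad\text{if }q\nmid b,\qquad\quad [a,b]=[a/p,b]\quad\text{if }q\mid b.
\]
For each multiple $a\in D$ of $q$, subtract $p$ times row $a/p$ from row $a$. The rows $a/p$ are themselves unchanged, as $q\nmid a/p$. The new entry in row $a$ and column $b$ is $0$ if $q\nmid b$, and it is $(1-p)[a,b]=(1-p)q\,[a/q,b/q]$ if $q\mid b$. With the multiples of $q$ listed last, the matrix has become
\begin{equation}
\begin{pmatrix}L(D_0)&*\\ 0&(1-p)q\,L(D_1)\end{pmatrix},\label{block}
\end{equation}
where $D_0=\{a\in D: q\nmid a\}$ and $D_1=\{a\in\mathbb{Z}_+: qa\in D\}$. Both sets are factor closed and contain $1$, and their sizes add up to $\#D$. By induction, both diagonal blocks are invertible, and hence so is $L(D)$.\quad
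\end{proof}

\begin{proof}(Proof of Theorem~\ref{main})
Since $A_{[d-k]}=A_{[k]}^\top$, we may assume that $k\leq d-k$. Each entry of $A_{[k]}$ is $[a,b]$, where $a$ is the LCM of the row label and $b$ is the LCM of the column label. By Lemma~\ref{sets}, keeping one row for each value of $a$ and one column for each value of $b$ leaves the matrix
\[
\big([a,b]\big)_{a\in P_k,\ b\in P_{d-k}}.
\]
Only repeated rows and columns were deleted, so the rank is unchanged. This matrix has $\#P_k$ rows. Because $P_k\subseteq P_{d-k}$, it contains the submatrix $L(P_k)$, which is invertible by Lemmas~\ref{sets} and~\ref{split}. Hence ${\rm rank}\,A_{[k]}=\#P_k$. As the sets $P_k$ are nested, the maximum is attained at $k=\lfloor d/2\rfloor$.\quad
\end{proof}

We illustrate the subtraction with $n=3$ and $d=4$. Here $P_2=\{1,2,3,6\}$, $q=p=3$, and $D_0=D_1=\{1,2\}$, and the rows labeled $3$ and $6$ change as follows:
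\[
L(P_2)=\begin{pmatrix}1&2&3&6\\ 2&2&6&6\\ 3&6&3&6\\ 6&6&6&6\end{pmatrix}
\longrightarrow
\left(\begin{array}{rr|rr}1&2&3&6\\ 2&2&6&6\\ \hline 0&0&-6&-12\\ 0&0&-12&-12\end{array}\right).
\]
The diagonal blocks are $L(\{1,2\})$ and $-6L(\{1,2\})$, and the maximal TT rank is $4$.

\emph{Remark.} The value of the determinant played no role above, but it can be read off from~\eqref{block}. Let $w(a)=a\prod_{\ell\mid a}(1-\ell)$, where $\ell$ runs over primes. No element of $D_1$ is divisible by $p$, so $w(qa)=(1-p)q\,w(a)$ for $a\in D_1$. The same induction then yields Smith's formula $\det L(D)=\prod_{a\in D}w(a)$ for finite, nonempty, factor closed $D$.

\section{Conclusions and future prospects}
The TT rank formula for the LCM tensor on $\{1,\ldots,n\}$ follows from two elementary observations. A divisor of an LCM splits into coprime divisors of its arguments, and one subtraction of rows reduces an LCM matrix on a factor closed set to two smaller ones.

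The proof uses only that $S$ is finite, nonempty, and factor closed. It therefore applies to any such $S$, once the factors in the definition of $P_k$ are taken from $S$ and $n$ is read as $\#S$. For general sets the formula fails already at $d=2$, since the LCM matrix on $\{1,2,15,42\}$ is singular~\cite{BL}. The ranks of LCM tensors on sets that are not factor closed would require a different argument.

\end{document}
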